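# Empirical Bayes Nonparametric Density Estimation with Many Experimental Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Ker and Ergün showed that, for a fixed number of distinct densities, their empirical Bayes estimator is within $O_p(n^{-4/5})$ of the kernel estimator. We make this bound uniform in the number $Q$ of densities and in their spread. We then determine how much any estimator can gain by pooling.

Suppose the densities lie in a known Hölder class of order $s$ on $[0,1]^p$, are bounded away from zero, and each supply $n$ observations, with $n$ large. We construct an estimator whose average mean integrated squared error (MISE) exceeds that of the kernel estimator by at most $3n^{-\nu}$, for any prescribed integer $\nu\ge1$. Its regret against the Bayes rule that knows the set of densities is at most
$$C\{n(1+Qe^{-Cd})\}^{-2s/(2s+p)}+e^{-cn}.$$
Here $d$ measures the dissimilarity of the set, ranges from $\log n$ to order $n^{p/(2s+p)}$, and need not be known. For every $Q\ge2$, a minimax lower bound of the same form holds with different constants. The estimator is a theoretical construction.

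**Keywords**: compound decision, minimax regret, metric entropy

## 1 Introduction

When each of $Q$ experimental units has its own density, the sample from one unit may help in estimating the others. Ker and Ergün (2004) exploit this by shrinking each kernel estimate toward the average across units. Their Theorem 1 says that, with $Q$ fixed and the densities distinct, the adjustment is $O_p(n^{-4/5})$. Shrinkage is then harmless to first order, but it also gains nothing to first order. The theorem does not cover densities that are close but unequal, or growing $Q$. Nor does it say whether a different estimator could do better.

Later work on sets of distributions includes model averaging (Ker and Liu, 2017) and data-driven convex combinations of the individual estimates (Blanchard, Fermanian and Marienwald, 2024). We use the benchmark of Robbins (1951, 1956), the posterior mean under the actual distribution of the densities across units. Regret against this benchmark is well understood for normal and Poisson means (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). Ignatiadis et al. (2023) and Chen, Deb and Ignatiadis (2026) allow unknown distributions within units, but estimate one scalar per unit.

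Estimating whole densities raises two difficulties. The prior lives on an infinite-dimensional space. Also, the posterior mean is not identified from samples of size $n$, as already happens for binomial data (see Chen and Lei, 2025). We know of no earlier minimax regret rates for this problem.

We prove three results. First, the bound of Ker and Ergün holds in mean square, uniformly in $Q$, with explicit dependence on the spread of the densities (Theorem 1). Second, over a known Hölder class bounded away from zero, a new estimator loses at most $3n^{-\nu}$ against the kernel estimator and approaches the Bayes risk as $Q$ grows, up to an exponentially small term (Theorem 2). It needs no information on how the densities are related. Third, every term in its regret bound is necessary, up to constants, including constants in the exponents (Theorem 3).

For example, take univariate densities with $s=2$ and no similarity assumption. The minimax regret is of order $n^{-4/5}$ while $Q\le\exp(cn^{1/5})$. For $\exp(Cn^{1/5})\le Q\le\exp(cn)$ it equals $Q^{-4/5}$ times a factor between $\exp(cn^{1/5})$ and $\exp(Cn^{1/5})$. Thus an arbitrary collection gives the same power of $Q$ as a collection of identical densities.

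Section 2 defines the estimator, Section 3 contains the proofs, and Section 4 gives examples.

## 2 The Estimator

Let $\mathcal S=[0,1]^p$, and fix $s,L>0$ and $0<a<1<b$. Write $\|\cdot\|$ for the $L_2(\mathcal S)$ norm and $\|\cdot\|_{C^s}$ for the Hölder norm, which includes the supremum norm. Let $\mathcal F$ be the set of densities with $a\le f\le b$ and $\|f-1\|_{C^s}\le L$. Put
$$\alpha=s/p,\qquad \beta=\frac{2\alpha}{2\alpha+1},\qquad N=n+1.$$
Fix an integer $\nu\ge1$. The positive constants $c,C$ may change from line to line and, outside Theorem 1, depend only on $(s,p,a,b,L,\nu)$. Throughout, $n$ exceeds such a constant and $Q\ge2$ is arbitrary.

We observe independent samples $\mathbf X_i\sim f_i^{\otimes n}$, $i=1,\dots,Q$, with $f_i\in\mathcal F$. The risk of an estimator is
$$R(\tilde f)=\frac1Q\sum_{i=1}^QE\|\tilde f_i-f_i\|^2 .$$
A *rule* is a bounded measurable function $\delta(\mathbf x,y)$ on $\mathcal S^n\times\mathcal S$. It estimates $f_i$ by $\delta(\mathbf X_i,\cdot)$. For a prior $\Pi$ on $\mathcal F$, define
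$$m_k=\int f^{\otimes k}\,d\Pi(f),\qquad \delta^\Pi(\mathbf x,y)=\frac{m_N(\mathbf x,y)}{m_n(\mathbf x)},\qquad \|G\|_\Pi^2=\int G(\mathbf x,y)^2m_n(\mathbf x)\,d\mathbf x\,dy .$$
The rule $\delta^\Pi$ is the posterior mean. If $\Pi$ is the empirical distribution of $f_1,\dots,f_Q$ and $R^*=R(\delta^\Pi)$, then every rule satisfies
$$R(\delta)=R^*+\|\delta-\delta^\Pi\|_\Pi^2. \tag{1}$$
The *regret* of $\tilde f$ is $R(\tilde f)-R^*$.

### 2.1 Measuring Similarity

For an integer $d\ge\log n$, put $r=\sqrt{d/n}$. The *cell* with centre $g\in\mathcal F$ is
$$\{f\in\mathcal F:\ \|f-g\|_\infty\le r,\ \ \|f-g\|_{C^s}\le rd^\alpha\}.$$
A subset of $\mathcal F$ is *$d$-similar* if it can be covered by at most $e^d$ cells. The centres are arbitrary and unknown.

The unit ball of $C^s$ can be covered by $\exp(C\epsilon^{-1/\alpha})$ supremum-norm balls of radius $\epsilon$ (Kolmogorov and Tikhomirov, 1959). Hence a set of $C^s$-diameter $\rho$ is $d$-similar whenever
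$$d\ge\max\{\log n,\ C(n\rho^2)^{1/(2\alpha+1)}\}. \tag{2}$$
In particular, $\mathcal F$ itself is $d_n$-similar for $d_n=\lceil C_0n^{1/(2\alpha+1)}\rceil$ with a suitable constant $C_0$. From now on $\log n\le d\le d_n$.

### 2.2 Expansion of the Posterior Mean

The numerator of $\delta^\Pi$ involves one observation more than any unit provides. We expand it in estimable terms, in the spirit of the extrapolation of Good and Toulmin (1956). Let Sym denote averaging over all permutations of the arguments, and put
$$A_k(f)=\operatorname{Sym}\big[f^{\otimes(N-k)}\otimes(f-1)^{\otimes k}\big],$$
$$B_k(f)=A_k(f)-A_{k+1}(f)=\operatorname{Sym}\big[f^{\otimes(n-k)}\otimes(f-1)^{\otimes k}\otimes1\big].$$
Write $A_k(\Pi)$ and $B_k(\Pi)$ for their $\Pi$-averages. Since $A_0(\Pi)=m_N$, for any $k_*\le n$ we have
$$\delta^\Pi=\sum_{k<k_*}\phi_k^\Pi+\frac{A_{k_*}(\Pi)}{m_n},\qquad \phi_k^\Pi=\frac{B_k(\Pi)}{m_n}. \tag{3}$$
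For a rule $G$, define
$$T_kG(\mathbf x)=\sum_{j=0}^k(-1)^j\binom kj\int_{\mathcal S^{j+1}}(\operatorname{Sym}G)(x_1,\dots,x_{n-j},\mathbf u)\,d\mathbf u .$$
Expanding $(f-1)^{\otimes k}$ shows that
$$E\,T_kG(\mathbf X_i)=\int G\,B_k(f_i). \tag{4}$$

### 2.3 Selection of the Terms

Set $D=(16b/a)^2$ and $\lambda=D^{-\alpha}$, and let $\kappa$ be the constant of Lemma 3. Let $k_*$ be the smaller of $\lfloor\kappa n\rfloor$ and the least integer $k$ with $\lambda^k\le Q^{-\beta/2}$. Let $\bar\phi_k^\Pi$ denote $\phi_k^\Pi$ truncated to $[-2b\lambda^k,2b\lambda^k]$.

Lemma 2 supplies finite sets of priors $\mathcal P(d,\epsilon)$. List the members of $\mathcal P(d,2^{-t})$, for all $d$ and all integers $t\ge0$, as $\Pi_1,\Pi_2,\dots$. Give each entry the weight $\ell_j=\log|\mathcal P(d,2^{-t})|+d+t+1$, so that $\sum_je^{-\ell_j}\le1$.

For each $k<k_*$, let $\hat j_k$ be the first minimizer over $j$ of
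$$\frac1Q\sum_i\gamma_k(\bar\phi_k^{\Pi_j},\mathbf X_i)+\frac{D^{k+1}\ell_j}{Q},\qquad \gamma_k(G,\mathbf x)=\|G(\mathbf x,\cdot)\|^2-2T_kG(\mathbf x).$$
The minimum exists because the contrast is bounded and $\ell_j\to\infty$. This step combines the least squares contrast of Rudemo (1982) with the penalties of Barron and Cover (1991). Jana et al. (2023) use empirical risk minimization for Poisson empirical Bayes.

For $\mathbf j=(j_0,\dots,j_{k_*-1})$, let $\delta_{\mathbf j}$ be $\sum_k\bar\phi_k^{\Pi_{j_k}}$ truncated to $[a,b]$, and let $\ell_{\mathbf j}=\sum_k\ell_{j_k}$.

Finally, let $\delta_0$ be any reference rule, for example a kernel estimator of any type with a bandwidth chosen from the unit's own sample. We truncate it to $[a,b]$, which can only reduce its loss. Put
$$\Gamma(\delta)=\frac1Q\sum_i\Big\{\|\delta(\mathbf X_i,\cdot)\|^2-2\sum_{k=0}^{2\nu}T_k\delta(\mathbf X_i)\Big\}.$$
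The proposed estimator is
$$\tilde f_i=\begin{cases}\delta_{\hat{\mathbf j}}(\mathbf X_i,\cdot)&\text{if }\ \ell_{\hat{\mathbf j}}\le Qn^{-2\nu-1}\ \text{ and }\ \Gamma(\delta_{\hat{\mathbf j}})\le\Gamma(\delta_0)+n^{-\nu},\\ \delta_0(\mathbf X_i,\cdot)&\text{otherwise.}\end{cases}$$

## 3 Some Risk Properties

### 3.1 Shrinkage toward the Mean

We begin with the estimator of Ker and Ergün, for densities on the real line at a point $x$, which we suppress. Let $\hat f_i$ be the kernel estimates, with mean $\hat\mu$ and sample variance $\hat S^2$ across units. Let $\hat\sigma_i^2$ estimate the variance of $\hat f_i$, and let $\bar\sigma^2$ be the average of the $\hat\sigma_i^2$. With $\hat\tau^2=(\hat S^2-\bar\sigma^2)_+$ and $0/0=0$, their estimator is
$$\check f_i=\hat f_i+\frac{\hat\sigma_i^2}{\hat\tau^2+\hat\sigma_i^2}(\hat\mu-\hat f_i).$$
Let $\tau^2$ be the sample variance of $f_1(x),\dots,f_Q(x)$, and put $v_n=n^{-4/5}$.

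**Theorem 1.** *Let the kernel be a bounded symmetric density with finite variance, and let the bandwidth be $h\asymp n^{-1/5}$. Suppose that $f_i\le b$ and $|f_i(x+t)-f_i(x)-tf_i'(x)|\le Lt^2$ for all $i$ and $t$. Suppose also that $0\le\hat\sigma_i^2\le C_1v_n\hat f_i$, as holds for the plug-in and exact bootstrap variances. Then*
$$\frac1Q\sum_iE(\check f_i-\hat f_i)^2\le\frac{Cv_n^2}{v_n+\tau^2},$$
*where $C$ depends only on the kernel and the constants in these assumptions.*

*Proof.* The usual bias and variance bounds give $E(\hat f_i-f_i)^2\le Cv_n$. Also $0\le\hat f_i\le Cn$, and Bernstein's inequality gives $P(\hat f_i>2b)\le q:=e^{-cnh}$.

Put $V=4bC_1v_n$. Then $P(\hat\sigma_i^2>V)\le q$. Since
$$\bar\sigma^2\le V/2+C_1v_nQ^{-1}\sum_i\hat f_i1\{\hat f_i>2b\},$$
Markov's inequality gives $P(\bar\sigma^2>V)\le Cnq$. Outside these two events, the weight on $\hat\mu-\hat f_i$ is at most $V/(\hat\tau^2+V)\le V/\max(\hat S^2,V)$. The quantity to be bounded is therefore at most
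$$V^2E\{1/\max(\hat S^2,V)\}+Cn^3q .$$
The triangle inequality gives $(\hat S-\tau)^2\le(Q-1)^{-1}\sum_i(\hat f_i-f_i)^2$, so $P(\hat S<\tau/2)\le Cv_n/\tau^2$. Hence the expectation is at most $\min(1/V,C/\tau^2)$. The term $Cn^3q$ is absorbed because $\tau^2\le2b^2$. $\square$

For fixed $Q$ and fixed $\tau>0$, this recovers the rate $O_p(n^{-4/5})$. It also shows that more units do not help $\check f_i$ to first order while $\tau$ stays away from zero.

### 3.2 Upper Bounds

The main step is that mixtures of tensor powers of smooth functions have the same entropy exponent as a single smooth function, with no logarithmic factor. Let $\mathcal H(\epsilon,\mathcal A)$ be the logarithm of the least number of closed $L_4$ balls of radius $\epsilon$ that cover $\mathcal A$. We use Maurey's sampling argument (Pisier, 1981). Its use across scales for convex hulls goes back to Ball and Pajor (1990).

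**Lemma 1.** *Let $\mathcal T_k$ be the set of functions $\int v^{\otimes k}d\mu(v)$, where $\mu$ is a probability measure on $\{v:\|v\|_\infty\le1,\ \|v\|_{C^s}\le d^\alpha\}$. For all $k\ge1$ and $\epsilon>0$,*
$$\mathcal H(\epsilon,\mathcal T_k)\le e^{C(d+k)}\epsilon^{-1/\alpha}.$$

*Proof.* Approximate $v$ by piecewise Taylor polynomials on grids of order $d2^j$ cubes, and take successive differences. This gives $v=\sum_{j\ge0}v_j$ with $\|v_j\|_\infty\le C2^{-\alpha j}$, where $v_j$ lies in a fixed space $W_j$ of dimension $D_j\le Cd2^j$.

Let $\mathbf i=(i_1,\dots,i_{k-1})$ be a list of nonnegative integers with sum $|\mathbf i|$, and let $j\ge\max\mathbf i$, taking the maximum of the empty list to be $0$. Let $\mathcal B_{j,\mathbf i}$ be the convex hull of the functions
$$\operatorname{Sym}(w\otimes w_1\otimes\dots\otimes w_{k-1}),\qquad w\in W_j,\quad w_l\in W_{i_l},$$
with every factor bounded by one. Put $\mathcal A_{\mathbf i}=\sum_{j\ge\max\mathbf i}2^{-\alpha j}\mathcal B_{j,\mathbf i}$. Expand $v^{\otimes k}=\operatorname{Sym}v^{\otimes k}$, and in each term single out the first largest index. Each pair $(j,\mathbf i)$ arises at most $k$ times. So $\mathcal T_k$ lies in the closure of the convex set
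$$kC^k\sum_{\mathbf i}2^{-\alpha|\mathbf i|}\mathcal A_{\mathbf i}. \tag{5}$$

We bound $\mathcal H(\eta,\mathcal B_{j,\mathbf i})$ for $\eta\le1$ in two ways. Fix $\theta=\min\{1/2,1/(6\alpha)\}$.

First, let $k_t$ be the multiplicity of $t$ in $\mathbf i$, and put $z_t=2^{-1-(1+\theta)t}$. Because of the symmetrization, the span of $\mathcal B_{j,\mathbf i}$ has dimension at most
$$D_j\prod_t\binom{D_t+k_t-1}{k_t}\le D_j\prod_tz_t^{-k_t}(1-z_t)^{-D_t}\le e^{C(d+k)}2^j2^{(1+\theta)|\mathbf i|},$$
where we used $\sum_tD_tz_t\le Cd$. By comparison of volumes, the entropy is at most this dimension times $\log(3/\eta)$.

Second, represent an element of $\mathcal B_{j,\mathbf i}$ as the mean of a random generator. The average of $q$ independent copies has expected fourth power of $L_4$ error at most $C/q^2$. So some average of $q\le C\eta^{-2}$ generators is within $\eta/2$ of the element. Replace each of the $qk$ factors by a point of a supremum-norm $\eta/(2k)$-net of the corresponding unit ball. Every factor lies in a space of dimension at most $Cd2^j$, so the entropy is at most $e^{C(d+k)}2^j\eta^{-2}\log(3/\eta)$.

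The geometric mean of the two bounds, with weights $1-\theta$ and $\theta$, gives
$$\mathcal H(\eta,\mathcal B_{j,\mathbf i})\le E_{\mathbf i}\,2^j\eta^{-1/(2\alpha)},\qquad E_{\mathbf i}=e^{C(d+k)}2^{(1-\theta^2)|\mathbf i|}.$$

Given an integer $J\ge0$, discard the terms of $\mathcal A_{\mathbf i}$ with $j>J$, and for $j\le J$ cover $\mathcal B_{j,\mathbf i}$ at radius $2^{-3\alpha(J-j)/2}$. The total error is at most $C2^{-\alpha J}$. The total entropy is at most $E_{\mathbf i}\sum_{j\le J}2^j2^{3(J-j)/4}\le CE_{\mathbf i}2^J$. Since $\mathcal A_{\mathbf i}$ also lies in a ball of radius $C$ about zero,
$$\mathcal H(\eta,\mathcal A_{\mathbf i})\le CE_{\mathbf i}\,\eta^{-1/\alpha}\qquad\text{for all }\eta>0 .$$

Now cover $\mathcal A_{\mathbf i}$ at radius $\epsilon C_2^{-k}2^{\alpha(1-\theta^2/2)|\mathbf i|}$. For all but finitely many $\mathbf i$, one ball about zero suffices. For fixed $u>0$ we have $\sum_{\mathbf i}2^{-u|\mathbf i|}=(1-2^{-u})^{-(k-1)}$. Hence, for a large constant $C_2$, the total error in (5) is at most $\epsilon$. The total entropy is at most $e^{C(d+k)}\epsilon^{-1/\alpha}\sum_{\mathbf i}2^{-\theta^2|\mathbf i|/2}$, which has the required form. $\square$

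We next pass from moment tensors to mixtures, as Doss et al. (2023) do for Gaussian mixtures. For complex $z$, put
$$M_z=\int\{f+z(f-1)\}^{\otimes N}d\Pi(f)=\sum_{k=0}^N\binom Nkz^kA_k(\Pi).$$
Primes denote the same quantities under a prior $\Pi'$.

**Lemma 2.** *For $0<\epsilon\le1$ there is a set $\mathcal P(d,\epsilon)$ of priors on $\mathcal F$, with $\log|\mathcal P(d,\epsilon)|\le e^{Cd}\epsilon^{-1/\alpha}$, that has the following property. For every prior $\Pi$ carried by a $d$-similar set, some $\Pi'\in\mathcal P(d,\epsilon)$ satisfies*
$$\int\frac{|M_z-M_z'|^2}{m_N+m_N'}\le\epsilon^2e^{CN|z|^2}\qquad\text{for all }|z|\le1. \tag{6}$$

*Proof.* For each such prior, fix a representation $\Pi=\sum_{l\le e^d}\pi_l\Pi_{(l)}$, where $\Pi_{(l)}$ is carried by a cell with centre $g_l$. The tensor $\mu_{lk}=\int\{(f-g_l)/r\}^{\otimes k}d\Pi_{(l)}$ belongs to $\mathcal T_k$.

Given $0<\zeta\le1$, partition the priors into classes within which
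$$\sum_l|\pi_l-\pi_l'|\le\zeta^2,\qquad\|g_l-g_l'\|_\infty\le r\zeta,\qquad\|\mu_{lk}-\mu_{lk}'\|_4\le C_3^k\zeta$$
for all $l$ and all $k\ge1$. For a large constant $C_3$, the entropies from Lemma 1 are summable over $k$. Since $1/r\le e^d$, the logarithm of the number of classes needed is at most
$$e^d\big\{\log(C/\zeta^2)+C(r\zeta)^{-1/\alpha}+e^{Cd}\zeta^{-1/\alpha}\big\}\le e^{Cd}\zeta^{-1/\alpha}.$$
Choose one prior from each class.

Let $\Pi$ and $\Pi'$ be in the same class. Fix $l$, and put $g=g_l$, $u=f/g-1$ and $w=1-1/g$. Both $u$ and $w$ have mean zero under $g$. In the rest of the proof, $L_q$ norms are taken under products of $g$.

Under either component prior, $\|u\|_\infty\le Cr$. Recentring $\mu_{lk}'$ at $g$ changes it pointwise by at most $(1+\zeta)^k-1\le2^k\zeta$. Therefore
$$\Big\|\int u^{\otimes k}\,d(\Pi_{(l)}-\Pi_{(l)}')\Big\|_4\le\zeta(Cr)^k\qquad(k\ge0).$$
Now $\{f+z(f-1)\}/g=1+zw+(1+z)u$. Let $M_{z,l}$ and $M_{z,l}'$ correspond to the two component priors. Expanding the product gives
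$$\frac{M_{z,l}-M_{z,l}'}{g^{\otimes N}}=\sum_{I\subset\{1,\dots,N\}}\Phi_I,\qquad\|\Phi_I\|_4\le\zeta(C|z|+Cr)^{|I|}.$$
Here $\Phi_I$ depends only on the coordinates in $I$, and has mean zero in each of them.

We bound this sum by the argument of Bonami (1970). For real $Y,Z$ with $E(Z\mid Y)=0$, expanding the fourth power and applying Hölder's inequality gives $\|Y+Z\|_4^2\le\|Y\|_4^2+4\|Z\|_4^2$. Apply this one coordinate at a time, separately to real and imaginary parts. Since $Nr^2\le2d$,
$$\Big\|\frac{M_{z,l}-M_{z,l}'}{g^{\otimes N}}\Big\|_4^2\le2\sum_I4^{|I|}\|\Phi_I\|_4^2\le\zeta^2e^{Cd+CN|z|^2}.$$
The same argument gives $\|M_{z,l}'/g^{\otimes N}\|_4^2\le e^{Cd+CN|z|^2}$.

Because $1+u\ge a/b$, Taylor's theorem gives $\int(1+u)^{-2}g\le1+Cr^2$. By Jensen's inequality, $\|g^{\otimes N}/M_{0,l}\|_2$ and $\|g^{\otimes N}/M_{0,l}'\|_2$ are then at most $e^{Cd}$. The Cauchy–Schwarz inequality yields
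$$\int\frac{|\pi_lM_{z,l}-\pi_l'M_{z,l}'|^2}{\pi_lM_{0,l}+\pi_l'M_{0,l}'}\le\frac{(\pi_l\zeta+|\pi_l-\pi_l'|)^2}{\max(\pi_l,\pi_l')}\,e^{Cd+CN|z|^2},$$
where indices with $\pi_l=\pi_l'=0$ are omitted. The fraction on the right is at most $2\pi_l\zeta^2+2|\pi_l-\pi_l'|$.

Sum over $l$, using $|\sum x_l|^2/\sum y_l\le\sum|x_l|^2/y_l$. The left side of (6) is then at most $4\zeta^2e^{Cd+CN|z|^2}$. Taking $\zeta=\epsilon e^{-Cd}$ with $C$ large completes the proof. $\square$

**Lemma 3.** *There is a constant $\kappa\in(0,1)$ such that, for every prior $\Pi$ on $\mathcal F$ and every $k\ge0$ with $k+1\le\kappa n$,*
$$\|\phi_k^\Pi-\bar\phi_k^\Pi\|_\Pi\le e^{-cn},\qquad\|A_{k+1}(\Pi)/m_n\|_\Pi\le b\lambda^{k+1}+e^{-cn}. \tag{7}$$
*If $\Pi'$ satisfies (6), then also*
$$\|\bar\phi_k^{\Pi'}-\bar\phi_k^\Pi\|_\Pi\le C\lambda^k\epsilon. \tag{8}$$

*Proof.* Fix $f$, and let $\bar w$ be the average of $w=1-1/f$ over the $N$ arguments. We have $|w|\le1/a$ and $\int wf=0$. By Hoeffding's inequality, the set $\mathcal E_f=\{|\bar w|>\lambda/(2e)\}$ has $f^{\otimes N}$-probability at most $2e^{-c_1n}$, where $c_1$ does not depend on $\kappa$.

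The function $\binom NkA_k(f)/f^{\otimes N}$ is the coefficient of $z^k$ in $\prod_l\{1+zw(x_l)\}$. This product has modulus at most $\exp\{N|z\bar w|+N|z|^2/(2a^2)\}$. For $1\le k\le\kappa n$, apply Cauchy's estimate on the circle $|z|=ek/(\lambda N)$, with $\binom Nk\ge(N/k)^k$. Outside $\mathcal E_f$, and for $\kappa$ small, this gives
$$\frac{|A_k(f)|}{f^{\otimes N}}\le\Big(\frac\lambda e\Big)^k\exp\Big(\frac k2+\frac{e^2k^2}{2a^2\lambda^2N}\Big)\le\lambda^k .$$
The bound is trivial for $k=0$. Everywhere, $|A_{k+1}(f)|$ and $|B_k(f)|$ are at most $a^{-k-1}f^{\otimes N}$. With $q=\int1_{\mathcal E_f}f^{\otimes N}d\Pi\le m_N\le bm_n$, it follows that
$$|\phi_k^\Pi|\le2b\lambda^k+a^{-k-1}\frac q{m_n},\qquad\frac{|A_{k+1}(\Pi)|}{m_n}\le b\lambda^{k+1}+a^{-k-1}\frac q{m_n}.$$
Since $\|q/m_n\|_\Pi^2\le b\int q\le2be^{-c_1n}$, we obtain (7) for small $\kappa$.

Next, average (6) over the same circle, which lies in the unit disc for small $\kappa$. By Parseval's identity, after decreasing $\kappa$ once more,
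$$\int\frac{\{A_k(\Pi)-A_k(\Pi')\}^2}{m_N+m_N'}\le\epsilon^2\Big(\frac\lambda e\Big)^{2k}e^{Ck^2/N}\le\epsilon^2\lambda^{2k}\qquad(k\le\kappa n). \tag{9}$$
The case $k=0$ is (6) at $z=0$. Integrating out the last argument in that case, by the Cauchy–Schwarz inequality, gives $\int(m_n-m_n')^2/(m_n+m_n')\le\epsilon^2$.

Write $t=2b\lambda^k$, $\psi=\bar\phi_k^\Pi$ and $\psi'=\bar\phi_k^{\Pi'}$. The function $m_n\psi$ is $B_k(\Pi)$ truncated to $[-tm_n,tm_n]$. Hence
$$|m_n\psi-m_n'\psi'|\le|B_k(\Pi)-B_k(\Pi')|+t|m_n-m_n'|.$$
Combining this with the identity
$$(m_n+m_n')(\psi-\psi')=2(m_n\psi-m_n'\psi')-(\psi+\psi')(m_n-m_n')$$
gives
$$\|\psi-\psi'\|_\Pi^2\le\int\frac{\{2|B_k(\Pi)-B_k(\Pi')|+4t|m_n-m_n'|\}^2}{m_n+m_n'}.$$
Now (8) follows from (9), since $B_k=A_k-A_{k+1}$ and $m_N+m_N'\le b(m_n+m_n')$. $\square$

The last lemma is a standard maximal inequality. It lets us select and apply a rule on the same data.

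**Lemma 4.** *Let $\xi_{ij}$ be a function of $\mathbf X_i$, with $|\xi_{ij}|\le V$ and $Q^{-1}\sum_iE\xi_{ij}^2\le V\rho_j$. Put $\bar\xi_j=Q^{-1}\sum_i\xi_{ij}$, and suppose $\sum_je^{-\ell_j}\le1$. Then, for either fixed sign,*
$$E\sup_j\{\pm(\bar\xi_j-E\bar\xi_j)-\rho_j/2-2V\ell_j/Q\}\le0 .$$

*Proof.* Put $t=Q/(2V)$. Independence and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give $Ee^{\pm t(\bar\xi_j-E\bar\xi_j)}\le e^{t\rho_j/2}$. So the exponential of $t$ times the supremum has expectation at most $\sum_je^{-\ell_j}\le1$. Apply Jensen's inequality. $\square$

**Theorem 2.** *For all $f_1,\dots,f_Q\in\mathcal F$ and every reference rule,*
$$R(\tilde f)\le R(\delta_0)+3n^{-\nu}. \tag{10}$$
*If $\{f_1,\dots,f_Q\}$ is $d$-similar, as it always is for $d=d_n$, then*
$$R(\tilde f)\le R^*+e^{Cd}Q^{-\beta}+e^{-cn}. \tag{11}$$

*Proof.* Let $\Pi$ be the empirical distribution of the $f_i$. Write $\Delta$ for any quantity of the form $e^{Cd}Q^{-\beta}+e^{-cn}$. Since $d\ge\log n$, a fixed power of $n$ times $\Delta$ is again of this form.

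*Each term.* Fix $k<k_*$, and put
$$\xi_{ij}=\gamma_k(\bar\phi_k^{\Pi_j},\mathbf X_i)-\gamma_k(\phi_k^\Pi,\mathbf X_i),\qquad\rho_j=\|\bar\phi_k^{\Pi_j}-\phi_k^\Pi\|_\Pi^2 .$$
By (4), $E\bar\xi_j=\rho_j$. Both rules are bounded by $2ba^{-k-1}$, and $|T_kG|\le2^k\|G\|_\infty$. Jensen's inequality and $a\le f_i\le b$ give
$$\Big\{\frac1Q\sum_iE\,(T_kG(\mathbf X_i))^2\Big\}^{1/2}\le\sum_{t=0}^k\binom kta^{-(t+1)/2}\sqrt b\,\|G\|_\Pi\le\sqrt b\,(2/a)^{k+1}\|G\|_\Pi .$$
So the conditions of Lemma 4 hold with $V=16b^2(4/a^2)^{k+1}$, and hence with the larger value $V=D^{k+1}/4$. Lemma 4 with the minus sign, together with the definition of $\hat j_k$, gives for every $j$
$$\tfrac12E\{\rho_{\hat j_k}+D^{k+1}\ell_{\hat j_k}/Q\}\le E\{\bar\xi_{\hat j_k}+D^{k+1}\ell_{\hat j_k}/Q\}\le\rho_j+D^{k+1}\ell_j/Q. \tag{12}$$

Let $\epsilon=Q^{-\beta/2}\lambda^{-k}$, which is less than one because $k<k_*$. Take $\Pi_j$ from Lemma 2 at an accuracy $2^{-t}\in(\epsilon/2,\epsilon]$. Lemma 3 gives $\rho_j\le CQ^{-\beta}+e^{-cn}$. Because $\lambda^{1/\alpha}=1/D$,
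$$D^{k+1}\ell_j/Q\le D^{k+1}e^{Cd}\epsilon^{-1/\alpha}/Q=De^{Cd}Q^{-\beta}.$$
The right side of (12) is thus at most $\Delta$, uniformly in $k$.

*The sum.* We have $k_*\le n$ and $\lambda^{k_*}\le Q^{-\beta/2}+e^{-cn}$. Truncation to $[a,b]$ does not increase the distance to $\delta^\Pi$. So (3), (7) and (12) give
$$E\{\|\delta_{\hat{\mathbf j}}-\delta^\Pi\|_\Pi^2+\ell_{\hat{\mathbf j}}/Q\}\le\Delta. \tag{13}$$
Let $\Lambda(\delta)=Q^{-1}\sum_i\|\delta(\mathbf X_i,\cdot)-f_i\|^2$ be the realized loss. Apply Lemma 4 with the plus sign to the summands of $\Lambda(\delta_{\mathbf j})-\Lambda(\delta^\Pi)$. Here $V=4b^2$, $\rho_{\mathbf j}=\|\delta_{\mathbf j}-\delta^\Pi\|_\Pi^2$ and $\sum_{\mathbf j}e^{-\ell_{\mathbf j}}\le1$. By (1) and (13),
$$E\Lambda(\delta_{\hat{\mathbf j}})\le R^*+\Delta. \tag{14}$$

*The comparison with $\delta_0$.* The ratio $A_k(f)/f^{\otimes N}$ is an average of $\binom Nk$ products that are orthogonal under $f^{\otimes N}$ and bounded by $a^{-k}$. Hence $\int|A_{2\nu+1}(f)|\le Cn^{-\nu-1/2}$. For fixed $\mathbf j$, consider
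$$Z_{\mathbf j}=\{\Gamma(\delta_{\mathbf j})-\Gamma(\delta_0)\}-\{\Lambda(\delta_{\mathbf j})-\Lambda(\delta_0)\}.$$
It is an average of $Q$ independent terms bounded by $C$. By (4),
$$|EZ_{\mathbf j}|=2\Big|\int(\delta_{\mathbf j}-\delta_0)A_{2\nu+1}(\Pi)\Big|\le n^{-\nu}/2 .$$

The set $\mathcal J=\{\mathbf j:\ell_{\mathbf j}\le Qn^{-2\nu-1}\}$ has at most $\exp(Qn^{-2\nu-1})$ elements, and is empty unless $Q\ge n^{2\nu+1}$. Let $\Omega$ be the event that $|Z_{\mathbf j}|\le n^{-\nu}$ for all $\mathbf j\in\mathcal J$. If $\mathcal J$ is empty, then $\Omega$ is certain. Otherwise Hoeffding's inequality gives
$$P(\Omega^c)\le2\exp(Qn^{-2\nu-1}-cQn^{-2\nu})\le e^{-cn}.$$

On $\Omega$, the loss of $\tilde f$ is at most $\Lambda(\delta_0)+2n^{-\nu}$. All losses are at most $b^2$, so (10) follows.

On $\Omega\cap\{\hat{\mathbf j}\in\mathcal J\}$, the rule $\delta_0$ is chosen only if $\Lambda(\delta_0)<\Lambda(\delta_{\hat{\mathbf j}})$. The loss of $\tilde f$ is then at most $\Lambda(\delta_{\hat{\mathbf j}})$. By (13) and Markov's inequality, $P(\hat{\mathbf j}\notin\mathcal J)\le n^{2\nu+1}\Delta$. Together with (14), this proves (11). $\square$

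Selecting the terms separately is what preserves the exponent $\beta$. The variance bound for the $k$th contrast grows like $D^k$, but the $k$th term shrinks like $\lambda^k$. It can therefore be chosen from a coarser list, and the two effects cancel.

### 3.3 Lower Bounds

Let $\mathcal R(n,Q,d)$ be the infimum, over all estimators, of the largest regret over $d$-similar collections in $\mathcal F$. We also consider the hierarchical model in which the $f_i$ are drawn independently from an unknown prior $\Pi$ carried by a $d$-similar set. There the regret is measured against the Bayes risk under $\Pi$.

**Theorem 3.** *For all $Q\ge2$ and $\log n\le d\le d_n$,*
$$c\{n(1+Qe^{-cd})\}^{-\beta}+e^{-Cn}\ \le\ \mathcal R(n,Q,d)\ \le\ C\{n(1+Qe^{-Cd})\}^{-\beta}+e^{-cn}.$$
*The same bounds hold in the hierarchical model. The estimator $\tilde f$ attains the upper bound for all $d$ at once, provided $\delta_0$ has MISE at most $Cn^{-\beta}$ on $\mathcal F$.*

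A boundary-corrected kernel estimator of sufficient order, with bandwidth $n^{-1/(2s+p)}$, meets this condition.

*Proof.* For the upper bound, take the smaller of (10) and (11) and use $n\le e^d$.

In the hierarchical model, $E(f_i\mid\mathbf X_1,\dots,\mathbf X_Q)=\delta^\Pi(\mathbf X_i,\cdot)$. So the regret of any estimator $f^\circ$ equals
$$\frac1Q\sum_iE\|f_i^\circ-\delta^\Pi(\mathbf X_i,\cdot)\|^2. \tag{15}$$
By (1), the expectation of $R^*$ is at most the Bayes risk. Hence the hierarchical minimax regret is at most $\mathcal R(n,Q,d)$, and it suffices to bound (15) from below. We obtain the two terms separately.

*The first term.* We use the standard bump construction and Assouad's method (Tsybakov, 2009, Chapter 2). Divide a cube of side $1/2$ into $J$ equal cubes. In each, place a rescaled copy $\chi_j$ of a fixed smooth bump with integral zero, with height $c_0J^{-\alpha}$. Then $\|\chi_j\|^2\asymp J^{-2\alpha-1}$. For small $c_0$, every signed sum of the $\chi_j$ has $C^s$ norm at most $L/2$ and supremum norm at most $\min(1-a,b-1)$.

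Do this first on $[0,1/2]^p$ with $J\asymp d_n$. The Varshamov–Gilbert bound provides at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. So for small $c_2\in(0,1)$ there are $M=\lfloor e^{c_2d}\rfloor$ signed sums $g_1,\dots,g_M$ with $n\|g_l-g_{l'}\|^2\ge c_3d_n$ for $l\ne l'$, where $c_3$ does not depend on $c_2$.

Now let $\chi_1,\dots,\chi_J$ be bumps on $[1/2,1]^p$, where $J\asymp\{n(1+Q/M)\}^{1/(2\alpha+1)}$ is large enough that
$$4n(1+Q/M)\|\chi_j\|^2/a\le1/2. \tag{16}$$
Draw independent uniform signs $\omega_{lj}$, and let $\Pi_\omega$ be uniform on the densities
$$f_{(l)}=1+g_l+\sum_j\omega_{lj}\chi_j,\qquad l=1,\dots,M.$$
These form a $d$-similar subset of $\mathcal F$, because $M\le e^d$.

Fix a unit $i$. Let $l$ be its label, and let $P_l$ be the posterior probability of that label given $\mathbf X_i$ and $\omega$. For $f,f'\in\mathcal F$ we have $\int\sqrt{ff'}\le1-\|f-f'\|^2/(8b)$. Markov's inequality, applied to the square root of the posterior odds against $l$, gives
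$$P(P_l<3/4)\le\sqrt3\,Me^{-c_3d_n/(8b)}\le1/8$$
for small $c_2$. Every $1+g_{l'}$ is orthogonal to $\chi_j$. So whenever $P_l\ge3/4$,
$$\omega_{lj}\langle\delta^{\Pi_\omega}(\mathbf X_i,\cdot),\chi_j\rangle\ge\|\chi_j\|^2/2 .$$

Condition on $l$ and on all signs except $\omega_{lj}$. The expected number of units with label $l$ is at most $1+Q/M$. By (16), the two possible joint laws of the labels and data have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\omega_{lj}\langle f_i^\circ,\chi_j\rangle\le0$ with probability at least $1/4$.

With probability at least $1/8$, this happens while $P_l\ge3/4$. By Bessel's inequality, the average of (15) over $\omega$ is at least
$$\frac1{32}\sum_j\|\chi_j\|^2\ge cJ^{-2\alpha}\ge c\{n(1+Q/M)\}^{-\beta}.$$

*The second term.* We use the classical device of matching moments; see Rabani, Schulman and Swamy (2012) for its use with grouped samples. Fix a smooth $\chi\ne0$ with $1+t\chi\in\mathcal F$ for $0\le t\le1$. Let $\Pi$ and $\Pi'$ put mass $2^{-n}\binom Nj$ on $1+j\chi/N$, for even and odd $j\in\{0,\dots,N\}$ respectively. Each has at most $n\le e^d$ atoms.

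An $N$th difference annihilates polynomials of degree at most $n$. Therefore
$$m_n=m_n',\qquad m_N-m_N'=(-1)^N2^{-n}N!\,N^{-N}\chi^{\otimes N}.$$
The data have the same law under both priors. So for one of them, (15) is at least
$$\tfrac14\|\delta^\Pi-\delta^{\Pi'}\|_\Pi^2\ge\tfrac14\,b^{-n}4^{-n}e^{-2N}\|\chi\|^{2N}\ge e^{-Cn}.$$
The larger of the two lower bounds is at least half their sum, which completes the proof. $\square$

## 4 Three Levels of Similarity

We illustrate the theorems with $p=1$ and $s=2$.

*High similarity.* Suppose the collection has at most $n$ distinct members, or lies in an unknown fixed family that is a Lipschitz image of $[0,1]^q$ in $C^s$. Then $d=O(\log n)$, and the regret of $\tilde f$ is at most $n^{C}Q^{-4/5}+e^{-cn}$, with $C$ depending also on the family.

For a direct comparison, let half the units have density $g$ and half $g'$, for fixed distinct $g,g'\in\mathcal F$. A likelihood ratio test shows that $R^*$ is exponentially small in $n$. The MISE of $\tilde f$ therefore falls below any given power of $1/n$ once $Q$ exceeds a suitable power of $n$. In contrast, Theorem 1, applied on an interior interval where $g\ne g'$, shows that the MISE of $\check f$ remains at least of order $n^{-4/5}$ however large $Q$ is.

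*Moderate similarity.* Suppose the collection has $C^2$-diameter $\rho$. By (2), the regret is at most
$$\exp\{C(n\rho^2)^{1/5}+C\log n\}\,Q^{-4/5}+e^{-cn}.$$
The estimator does not use $\rho$.

*No similarity.* Take $d=d_n\asymp n^{1/5}$. By Theorem 3, no estimator has worst-case regret of smaller order than $n^{-4/5}$ while $\log Q\le cn^{1/5}$. Once $\log Q\ge Cn^{1/5}$, the regret of $\tilde f$ is smaller than every power of $1/n$, uniformly over all collections in $\mathcal F$.

## 5 Conclusions

For Hölder densities bounded away from zero, the cost of not knowing the prior behaves like the cost of estimating between $e^{cd}$ and $e^{Cd}$ unrelated densities with the units already sorted among them. Lack of identification adds a term that is exponentially small in $n$. One estimator achieves this for every level of similarity $d\ge\log n$, and its average MISE is never more than $3n^{-\nu}$ above that of the kernel estimator.

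The constants in the exponents of Theorem 3 are not matched. The estimator requires the class $\mathcal F$ to be known, and it searches lists too large for practical computation. For $Q<n^{2\nu+1}$ it returns the reference estimator, so it forgoes the small-sample gains that Ker and Ergün observed in simulations.
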